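# On the complexity of convex stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noise scenarios an algorithm must examine to solve a multistage stochastic optimization problem with a convex cost. For long horizons, we determine the logarithm of this number up to logarithmic factors. At accuracy $\varepsilon$, it is $\sqrt\kappa\log(1/\varepsilon)$ for strongly convex costs with condition number $\kappa$, $\varepsilon^{-1/2}$ for smooth costs, and $\varepsilon^{-1}$ for Lipschitz costs. The lower bounds apply to all randomized algorithms and hold for independent noise with a known law. This proves the intractability of convex multistage problems anticipated by Shapiro and Nemirovski. We also obtain an exponential lower bound for an unconstrained linear system with Gaussian noise and a smooth strongly convex terminal cost. Finally, we show that explicit multistage stochastic linear programs with decision-independent noise are PSPACE-hard to approximate, a case left open by Dyer and Stougie.

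## 1 Introduction

Planning under uncertainty underlies reinforcement learning, online control, and control-based generative modelling. Two classical models remain tractable in high dimension and over long horizons. With linear dynamics and quadratic costs, the optimal policy comes from a Riccati equation. When the drift of a linear diffusion is priced by relative entropy, the optimal control is determined by one static potential (Dai Pra, 1991; Kappen, 2005), and a convex terminal cost leads to a log-concave sampling problem. Both solutions rest on special identities. We ask whether convexity alone is enough, as it is in static stochastic optimization.

Let $\xi=(\xi_1,\dots,\xi_T)$ be a sequence of independent random elements, called a *scenario*. A *policy* is a sequence $u=(u_0,\dots,u_T)$ of square-integrable actions in a convex set $U\subseteq\mathbb R^d$, where $u_t$ depends only on $\xi_1,\dots,\xi_t$. We consider the problem
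$$
F^*=\min_u F(u),\qquad F(u)=\mathbb E f(u,\xi),\tag{1}
$$
where $f(\cdot,\xi)$ is convex on $\mathbb R^{d(T+1)}$. This includes the control of linear systems with convex costs, since for fixed noise the states are affine in the actions.

For a fixed horizon, sampling methods solve (1) at polynomial cost. When the horizon grows, the known general guarantees are exponential in the horizon, the state dimension, or a power of the inverse accuracy. Shapiro and Nemirovski (2005) argued, from the behaviour of conditional sampling, that multistage problems are intractable even at moderate accuracy. To our knowledge, this has not been proved for arbitrary algorithms.

The usual lower bounds for planning do not apply. Convexity prevents us from hiding a reward behind one sequence of actions, and a bounded reward hidden behind one scenario has an exponentially small effect on $F$.

**Contribution.** We determine the query complexity of (1) up to logarithmic factors in the exponent.

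- Let $N(\varepsilon)$ be the number of scenarios at which the cost must be examined in order to act $\varepsilon$-optimally. Omitting scale parameters, put $K=\sqrt\kappa\log(1/\varepsilon)$, $K=\varepsilon^{-1/2}$, and $K=\varepsilon^{-1}$ for strongly convex smooth, smooth, and Lipschitz costs, respectively. For $T\ge K$, Theorems 1 and 2 give
$$
\frac K{\log K}\lesssim\log N(\varepsilon)\lesssim K\log K\,\log T.
$$
- Exponentially many queries are needed even for an unconstrained time-invariant linear system with Gaussian noise and one smooth strongly convex terminal cost (Theorem 3).
- When the problem is an explicit linear program with independent random right-hand sides, approximating its value within any constant factor is PSPACE-hard (Theorem 4).

**Paper structure.** Sections 2 and 3 review earlier work and fix the notation. Section 4 states and discusses the results, and Sections 5–8 prove them. One combinatorial lemma is proved in the appendix.

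## 2 Related work

**Sampling and cutting-plane methods.** The guarantees for sample average approximation (Shapiro and Nemirovski, 2005; Swamy and Shmoys, 2012) and dynamic stochastic approximation (Lan and Zhou, 2021) are exponential in the number of stages. Stochastic dual dynamic programming trades this for an exponential dependence on the state dimension (Lan, 2022; Zhang and Sun, 2022).

**Recursive gradient and Picard schemes.** Zhang and Jaillet (2025) and Cetin et al. (2025) run a first-order method in the space of policies and evaluate its iterates recursively, only where they are needed. The cost is then exponential in the number of iterations. Our upper bound follows this principle. We apply it to a variant of progressive hedging (Rockafellar and Wets, 1991) and use the multilevel Picard technique (E et al., 2021; Giles et al., 2019; Beck et al., 2023) to control the sampling error.

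**Lower bounds.** Exponential lower bounds are known for planning without convexity (Chow and Tsitsiklis, 1989; Kearns et al., 2002). They are also known for particular methods: sample average approximation (Reaiche, 2016), dual dynamic programming (Zhang and Sun, 2022), and multilevel Picard schemes (Hutzenthaler and Nguyen, 2025). Hardness results for explicit programs are discussed after Theorem 4.

**Interactive proofs and broadcasting on trees.** We borrow the soundness mechanism of the sum-check protocol (Lund et al., 1992): a random challenge rarely turns a false claim into a true one. Condon et al. (1997) used interactive proofs to show that stochastic problems with discrete decisions are hard to approximate. Algebraic broadcast processes that erase information along each path but preserve it on the whole tree go back to Mossel (2001) and Mossel and Peres (2003). Our Lemma 1 adapts the argument of Koehler and Mossel (2022) that small sets of leaves in such processes are independent of the root.

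## 3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_{L_2}^2=\mathbb E\|w\|^2$. For an action sequence, $\|u\|^2=\sum_t\|u_t\|^2$. The history $(\xi_1,\dots,\xi_t)$ is denoted by $\xi_{\le t}$. For a finite set $S$, the vectors $e_s$, $s\in S$, form the standard basis of $\mathbb R^S$, and $\mathbf 1$ is their sum. A function is $L$-smooth if its gradient is $L$-Lipschitz. The signs $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 4 Main results

### 4.1 Assumptions

**Assumption 1.** The elements $\xi_1,\dots,\xi_T$ are independent. The set $U$ is closed and convex and contains the origin. The cost $f$ is measurable and convex in $u$, and $f(0,\xi)$ is integrable. Some optimal policy satisfies $\|u^*\|_{L_2}\le R$.

**Assumption 2.** One of the following conditions holds for all $\xi$.

- **(a)** $f(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f(0,\xi)\|\le LR$. We put $\kappa=L/\mu$.
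- **(b)** $f(\cdot,\xi)$ is $L$-smooth, and $\|\nabla f(0,\xi)\|\le LR$.
- **(c)** $f(\cdot,\xi)$ is $G$-Lipschitz.

The algorithm knows these parameters, the set $U$, and the law of $\xi$. In one *query*, it chooses any scenario $\xi'$ and receives the entire function $f(\cdot,\xi')$. This is at least as informative as a value, gradient, or proximal query, or a simulated trajectory. Computation between queries is free.

A *controller* is a randomized algorithm that observes $\xi_1,\xi_2,\dots$ in turn and outputs $\widehat u_t\in U$ before seeing $\xi_{t+1}$. It may make queries before and during the run. It is *$\varepsilon$-accurate* if $\mathbb Ef(\widehat u,\xi)\le F^*+\varepsilon$ for every admissible cost. Let $N(\varepsilon)$ be the least total number of queries that suffices for $\varepsilon$-accuracy for every $d$, $U$, and law of $\xi$.

Our bounds involve the following quantities.

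| Case | $K$ | $\ell$ |
|---|---|---|
| (a) | $\sqrt\kappa\,\log(\mu R^2/\varepsilon)$ | $\log\kappa$ |
| (b) | $\sqrt{LR^2/\varepsilon}$ | $\log K$ |
| (c) | $GR/\varepsilon$ | $\log K$ |

**Assumption 3.** The number $\ell$ exceeds a sufficiently large absolute constant. In case (a), $\varepsilon\le\mu R^2/400$.

### 4.2 Query complexity of convex multistage problems

**Theorem 1.** *Under Assumptions 1–3, if $T\ge K$, then*
$$
\log N(\varepsilon)\gtrsim K/\ell.
$$
*The hard instances have $d\le K$, a cube as $U$, and uniform noise on a finite set. In cases (a) and (b), their costs are quadratic in $u$.*

*In case (a) with $\varepsilon\le\mu R^2/\kappa$, the same lower bound holds for estimating $F^*$ with mean absolute error $\varepsilon$. It also holds for finding a first action $\widehat u_0$ such that $\mathbb E\min\{F(u):u_0=\widehat u_0\}\le F^*+\varepsilon$.*

Taking $T=\lceil K\rceil$ and $\varepsilon=\mu R^2/\kappa$ gives problems that require $\exp(\Omega(T/\log T))$ queries, although their dimension, condition number, and inverse relative accuracy are polynomial in $T$. Thus the exponential growth observed by Shapiro and Nemirovski (2005) affects every algorithm. For fixed $\kappa$, the theorem shows that any horizon-independent bound of the form $C(\kappa)\,\varepsilon^{-p}$ must have $p\gtrsim\sqrt\kappa/\log\kappa$.

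**Theorem 2.** *Under Assumptions 1–3, for every $T\ge1$,*
$$
\log N(\varepsilon)\lesssim K\ell\log(TK).
$$

Together, the theorems give $\log N(\varepsilon)=\widetilde\Theta(K)$ whenever $K\le T\le K^{O(1)}$. We do not determine the exact logarithmic factors. The three values of $K$ are the round complexities of distributed convex optimization (Arjevani and Shamir, 2015). In a multistage problem, these quantities appear in the exponent.

### 4.3 Linear systems with Gaussian noise

In Theorem 1, the cost may depend irregularly on the noise. The next result removes this feature, together with the constraints on the actions. Consider the fully observed system
$$
x_0=0,\qquad x_{t+1}=Ax_t+Bu_t+Cw_{t+1},\tag{2}
$$
with known matrices and independent standard Gaussian vectors $w_t$.

**Theorem 3.** *Let $n=2^k$ with $k\ge13$. There are a system (2) with state dimension at most $4n^2$ and $\|A\|,\|B\|,\|C\|\le1$, and a finite family of terminal costs $g$, with the following properties.*

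1. *Each $g$ is $\frac12$-strongly convex and $n^{O(1)}$-smooth on the whole state space, and $g(0)=0$, $\nabla g(0)=0$.*
2. *If a controller evaluates $g$ and $\nabla g$ at fewer than $2^{\lfloor n/(8k)\rfloor}$ points, then for some $g$ in the family its cost $\mathbb Eg(x_{n+1})$ exceeds the optimum by more than $1$.*

Regret bounds in online control with convex costs are commonly stated against linear policies (see, for example, Agarwal et al., 2019). Theorem 3 shows that comparison with the optimal policy is in general out of reach with polynomially many cost evaluations, even when the system is known.

### 4.4 Explicit linear programs

Consider programs of the form
$$
\max\ \mathbb E\langle c,x_T\rangle\quad\text{subject to}\quad A_tx_t+B_tx_{t-1}\le b_t+D_t\xi_t,\quad x_t\in[0,1]^{d_t},\quad 0\le t\le T.\tag{3}
$$
Here $x_t$ depends on $\xi_{\le t}$, the $\xi_t$ are independent vectors of fair bits, and $x_{-1}$ and $\xi_0$ are zero. All coefficients are listed in the input and belong to $\{0,\pm1\}$.

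**Theorem 4.** *For every fixed $\delta\in(0,1)$, it is PSPACE-hard to distinguish programs (3) with value $1$ from those with value in $[0,\delta]$. This remains true if every feasible sequence of past decisions can be continued under every scenario.*

Two-stage linear programs are #P-hard at exponentially small accuracy (Dyer and Stougie, 2006; Hanasusanto et al., 2016). Dyer and Stougie also proved PSPACE-hardness for a multistage model in which decisions change the distribution of future noise, and left the standard model open. Theorem 4 covers the standard model at constant accuracy.

## 5 Proof of Theorem 1

We hide a message at each node of the scenario tree and build a convex cost whose optimal action identifies the current message. Only the messages at the leaves enter the cost, and exponentially many of them are needed to learn anything near the root. The magnitudes of the optimal actions follow a geometric sequence, as in the chain construction of Nesterov (2004). To keep the condition number small, we pass messages through two-to-one maps.

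**Step 1: hidden messages.** Fix $k\ge2$ and put $n=2^k$. Let each $\xi_t$ be uniform on $\mathbb F_2^k$. The nodes of the scenario tree are the sequences $v\in(\mathbb F_2^k)^t$, $0\le t\le T$.

For $m\in\mathbb F_2^{k+1}$ and $h\in\mathbb F_2^k$, define
$$
p(m)=(m^1,\dots,m^k),\qquad q_h(m)=(m^2,\dots,m^{k+1})+m^1h.
$$
Both maps are linear and two-to-one. The kernel of $q_h$ is $\{0,(1,h)\}$. Hence, for uniform $h$,
$$
\mathbb P\big(q_h(m)=q_h(m')\big)\le1/n\qquad\text{whenever }m\ne m'.\tag{4}
$$

Draw a uniform root label $a(\varnothing)\in\mathbb F_2^k$ and an independent fair bit $\beta(v)$ at each node. Define messages and labels recursively by
$$
m(v)=(a(v),\beta(v)),\qquad a(vh)=q_h(m(v)).
$$
Every message is uniform on $\mathbb F_2^{k+1}$. The labeling is drawn once, independently of $\xi$, and specifies the instance.

**Lemma 1.** *Let $j\ge1$ and $jk<T$. Let $\mathcal H$ be generated by the root label and the bits at depths less than $T-jk$. The messages at any fixed set of fewer than $2^j$ leaves are jointly independent of $\mathcal H$.*

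The proof is given in Appendix A.

**Step 2: the cost.** Index the coordinates of an action by $\mathbb F_2^{k+1}$, so that $d=2n$, and let $U=[0,1]^d$. Define linear maps $P$ and $Q_h$ by $Pe_m=e_{p(m)}$ and $Q_he_m=e_{q_h(m)}$. Both have norm $\sqrt2$. Put
$$
\gamma=1-\frac2n,\qquad z_t=\gamma^{T-t},\qquad R_0^2=\sum_{t=0}^Tz_t^2\in[1,n/2].
$$
Let $y_0=0$ and $y_t=nz_t$ for $t\ge1$, and set $c_t=y_{t+1}-y_t-z_t$ for $t<T$. Thus
$$
c_0=nz_1-z_0,\qquad c_t=2z_{t+1}-z_t\ \ (t\ge1),\qquad z_{t+1}\le c_t\le nz_{t+1}.\tag{5}
$$
The cost is $f(u,\xi)=\frac12\|u\|^2+r(u,\xi)$, where
$$
r(u,\xi)=\frac{n^2}4\sum_{t=1}^T\|Pu_t-Q_{\xi_t}u_{t-1}\|^2+\sum_{t=0}^{T-1}c_t\langle\mathbf 1,u_t\rangle-(n+1)\langle e_{m(\xi)},u_T\rangle.\tag{6}
$$

The first sum is at most $8\|u\|^2$, so $f$ is $1$-strongly convex and $(1+4n^2)$-smooth. By (5),
$$
\|\nabla f(0,\xi)\|^2\le2n^3R_0^2+(n+1)^2\le n^4R_0^2.
$$
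The answer to a query at $\xi'$ is determined by $\xi'$ and the leaf message $m(\xi')$.

**Step 3: the optimal policy.** Fix the labeling and write $m_t=m(\xi_{\le t})$ and $a_t=a(\xi_{\le t})$. We show that $u_t^*=z_te_{m_t}$ is optimal.

Since $p(m_t)=a_t=q_{\xi_t}(m_{t-1})$, we have
$$
\frac{n^2}2\big(Pu_t^*-Q_{\xi_t}u_{t-1}^*\big)=y_te_{a_t},\qquad 1\le t\le T.
$$
Consequently,
$$
\nabla_{u_t}r(u^*,\xi)=
\begin{cases}
y_tP^\top e_{a_t}-y_{t+1}Q_{\xi_{t+1}}^\top e_{a_{t+1}}+c_t\mathbf 1,&t<T,\\
y_TP^\top e_{a_T}-(n+1)e_{m_T},&t=T.
\end{cases}\tag{7}
$$
Let $\Gamma_t=\mathbb E[\nabla_{u_t}f(u^*,\xi)\mid\xi_{\le t}]$. For $t<T$, its coordinate $m$ equals
$$
z_t\mathbb 1\{m=m_t\}+y_t\mathbb 1\{p(m)=a_t\}-y_{t+1}\,\mathbb P_h\big(q_h(m)=q_h(m_t)\big)+c_t.
$$
At $m=m_t$, this vanishes by the definition of $c_t$. At any other $m$, it is at least $c_t-z_{t+1}\ge0$ by (4) and (5). The vector $\Gamma_T=n(P^\top e_{a_T}-e_{m_T})$ is also nonnegative and vanishes at $m_T$.

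Actions are nonnegative. Therefore every policy, including a randomized one, satisfies
$$
\mathbb E\langle\nabla f(u^*,\xi),u-u^*\rangle=\sum_{t=0}^T\mathbb E\langle\Gamma_t,u_t\rangle\ge0.\tag{8}
$$
By strong convexity, $u^*$ is optimal and
$$
F(u)-F^*\ge\tfrac12\|u-u^*\|_{L_2}^2.\tag{9}
$$
Note that $\|u^*\|=R_0$ in every scenario and that $F^*$ does not depend on the labeling.

**Step 4: the error of a controller with few queries.** Suppose an algorithm makes fewer than $2^j$ queries, where $jk<T$. Fix $\xi$ and the algorithm's random seed. The event that it sees a given transcript prescribes the messages at a fixed set of fewer than $2^j$ leaves. By Lemma 1, this event is independent of $\mathcal H$. Hence the output $\widehat u$ is independent of $\mathcal H$.

For $t<T-jk$, the message $m_t$ is $\mathcal H$-measurable and uniform on $2n\ge8$ points. Averaging also over the labeling, we obtain
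$$
\mathbb E\|\widehat u_t-z_te_{m_t}\|^2\ge\Big(1-\frac1{2n}\Big)z_t^2\ge\frac78z_t^2.\tag{10}
$$
This bound holds even if the output depends on the whole of $\xi$.

Suppose now that $T\ge2jk+1$. Since $\gamma\ge\max\{1/2,e^{-4/n}\}$,
$$
\sum_{t<T-jk}z_t^2=\gamma^{2jk+2}\sum_{i=0}^{T-jk-1}\gamma^{2i}\ge\frac18e^{-8jk/n}R_0^2.
$$
Here we used that the last sum contains at least the larger half of the terms of $R_0^2$. By (9) and (10), some labeling satisfies
$$
F(\widehat u)-F^*>\frac{R_0^2}{20}e^{-8jk/n}.\tag{11}
$$

**Step 5: smooth costs.** In case (a), let $n$ be the largest power of two with $1+4n^2\le\kappa$. Then $\sqrt\kappa/5\le n\le\sqrt\kappa/2$. Replace $f$ by $\mu s^2f(u/s,\xi)$ and $U$ by $sU$, where $s=R/R_0$. The new instance is admissible, and the right-hand side of (11) becomes $\mu R^2e^{-8jk/n}/20$. Take
$$
j=\Big\lfloor\frac n{8k}\log\frac{\mu R^2}{20\varepsilon}\Big\rfloor.
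$$
Then $2jk+1\le K/8+1\le T$, and the excess cost is greater than $\varepsilon$. Hence $N(\varepsilon)\ge2^j$, and $j\gtrsim K/\ell$ by Assumption 3.

Case (b) follows from case (a) with $\mu=400\varepsilon/R^2$.

**Step 6: Lipschitz costs.** Let $T\ge n$, so that $nz_1^2\le R_0^2$. Then (5) gives $\sum_tc_t^2\le(n+4)R_0^2$, and (7) yields
$$
\|\nabla r(u^*,\xi)\|\le2\sqrt2\,nR_0+\sqrt{2n(n+4)}\,R_0+n+1\le7nR_0.
$$
Define
$$
\widetilde f(u,\xi)=\inf_v\big\{r(v,\xi)+7nR_0\|u-v\|\big\}+R_0\max\{R_0,\|u\|\}.
$$
By the gradient bound, the infimum lies above the tangent plane of $r$ at $u^*$ and equals $r$ at $u^*$. Thus $\widetilde f$ is finite, convex, and $8nR_0$-Lipschitz. A query still reveals only one leaf message.

Let $\bar u$ be the projection of $u$ onto the ball of radius $R_0$. Then
$$
\begin{aligned}
\widetilde f(u,\xi)-\widetilde f(u^*,\xi)-\langle\nabla f(u^*,\xi),u-u^*\rangle
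&\ge R_0\max\{R_0,\|u\|\}-\langle u^*,u\rangle\\
&\ge R_0^2-\langle u^*,\bar u\rangle\ge\tfrac12\|\bar u-u^*\|^2.
\end{aligned}
$$
By (8), the policy $u^*$ remains optimal. Inequality (10) applies to the projected output, so (11) holds for $\widetilde f$ as well.

Rescale to radius $R$ and Lipschitz constant $G$. The right-hand side of (11) becomes $GRe^{-8jk/n}/(160n)$. It exceeds $\varepsilon$ if $n$ is the largest power of two with $500n\le K$ and $j=\lfloor n/(8k)\rfloor$. This proves case (c).

**Step 7: the first action and the optimal value.** In case (a), choose $n$ as in Step 5 and put
$$
j=\Big\lfloor\frac n{32k}\log\frac{\mu R^2}\varepsilon\Big\rfloor.
$$
Use the construction with horizon $jk+1\le T$, and give each remaining stage the cost $\frac12\|u_t\|^2$. Then
$$
z_0^2\ge\frac14e^{-8jk/n}\ge\frac{R_0^2}{2n}e^{-8jk/n}.
$$
By (9) and (10), a first action computed with fewer than $2^j$ queries has average excess cost at least $z_0^2/4$.

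For the value, add $z_0\sum_{m:\,m^1=1}\langle e_m,u_0\rangle$ to the cost. If the first bit of $m_0$ is zero, the optimal value is still $F^*$. Otherwise, (9) shows that it is at least
$$
F^*+\min_{x\ge0}\big\{\tfrac12(x-z_0)^2+z_0x\big\}=F^*+z_0^2/2.
$$
The estimate is independent of this fair bit, so its mean absolute error is at least $z_0^2/4$.

The added term is nonnegative on $U$ and at most $z_0^2$ at $u^*$. By (9), the new optimal policy therefore has norm at most $R_0+\sqrt2z_0\le3R_0$. The gradient at zero changes by $\sqrt nz_0$. Hence rescaling as in Step 5 with $s=R/(3R_0)$ gives admissible instances. For both tasks, the error is at least
$$
\frac{\mu R^2}{72n}e^{-8jk/n}\ge\frac{\mu R^2}{36\sqrt\kappa}\Big(\frac\varepsilon{\mu R^2}\Big)^{1/4}>\varepsilon,
$$
because $\mu R^2/\varepsilon\ge\kappa$ and $\kappa$ is large. Again $j\gtrsim K/\ell$. $\square$

## 6 Proof of Theorem 2

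We first treat case (a). Put $\lambda=\sqrt\kappa\ge2$. After dividing the cost by $\sqrt{\mu L}$, we may assume that it is $\lambda^{-1}$-strongly convex and $\lambda$-smooth.

**Step 1: a contraction.** We use the Peaceman–Rachford splitting (Lions and Mercier, 1979; Giselsson and Boyd, 2017). Define $\mathcal C_\xi$ by
$$
\mathcal C_\xi\big(x+\nabla f(x,\xi)\big)=x-\nabla f(x,\xi).
$$
This is the reflected proximal map of $f(\cdot,\xi)$, and one query suffices to evaluate it.

If $\Delta$ is the difference of two points and $\Delta'$ is the difference of their gradients, then (Nesterov, 2004, Theorem 2.1.12)
$$
\langle\Delta,\Delta'\rangle\ge\frac{\|\Delta\|^2+\|\Delta'\|^2}{\lambda+\lambda^{-1}}.
$$
It follows that $\|\Delta-\Delta'\|\le\frac{\lambda-1}{\lambda+1}\|\Delta+\Delta'\|$. In particular, $\mathcal C_\xi$ is $(1-1/\lambda)$-Lipschitz.

We work in the $L_2$ space of action sequences depending on $\xi$ and on independent auxiliary randomness. The nonrandomized policies form a closed convex subset. The projection onto it is
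$$
(\Pi w)_t=\operatorname{proj}_U\mathbb E[w_t\mid\xi_{\le t}],
$$
and the reflection $2\Pi-I$ is nonexpansive. Put $w^*=u^*-\nabla f(u^*,\xi)$. First-order optimality and Assumption 2 give
$$
\Pi w^*=u^*,\qquad w^*=\mathcal C_\xi(2u^*-w^*),\qquad\|w^*\|_{L_2}\le3\lambda R.\tag{12}
$$

**Step 2: the controller.** Let $M=\lceil128\lambda^2\rceil$. Define randomized procedures $W_i$ and $V_i$ by $W_0=0$ and
$$
V_i(\xi)_t=\operatorname{proj}_U\sum_{l=1}^i\frac1{M^{i-l+1}}\sum_{a=1}^{M^{i-l+1}}\Big(W_l(\xi^{t,l,a})_t-W_{l-1}(\xi^{t,l,a})_t\Big),
$$
$$
W_{i+1}(\xi)=\mathcal C_\xi\big(2V_i(\xi)-W_i(\xi)\big).
$$
Each scenario $\xi^{t,l,a}$ agrees with $\xi$ up to time $t$ and has a freshly sampled continuation. Every recursive call uses new randomness. The action $V_i(\xi)_t$ lies in $U$ and uses only $\xi_{\le t}$, so $V_i$ is a controller.

**Step 3: the error.** Put $E_i=\|W_i-w^*\|_{L_2}$ and $S_i=\|V_i-\Pi W_i\|_{L_2}$. By Step 1,
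$$
E_{i+1}\le(1-1/\lambda)(E_i+2S_i).\tag{13}
$$
Given $\xi$, the summands in $V_i(\xi)_t$ are independent, and their means telescope to $\mathbb E[W_i(\xi)_t\mid\xi_{\le t}]$. Each $\xi^{t,l,a}$ has the same law as $\xi$. Summing the variances over $t$, we get
$$
S_i^2\le\sum_{l=1}^iM^{-(i-l+1)}(E_l+E_{l-1})^2.
$$

Let $\rho=1-1/(2\lambda)\ge3/4$, and suppose that $E_l\le\rho^lE_0$ for $l\le i$. Then
$$
S_i^2\le\frac{4\rho^{2i}E_0^2}{M\rho^2-1}\le\frac{\rho^{2i}E_0^2}{16\lambda^2},
$$
and (13) gives $E_{i+1}\le\rho^{i+1}E_0$. By induction and (12),
$$
\|V_i-u^*\|_{L_2}\le E_i+S_i\le6\lambda R\rho^i.
$$
Since $\|\nabla f(u^*,\xi)\|_{L_2}\le2\lambda R$, smoothness yields $F(V_i)-F^*\le30\lambda^3R^2\rho^i$. In the original units, this bound is $30\kappa^2\mu R^2\rho^i$. It therefore suffices to take
$$
i=\big\lceil2\sqrt\kappa\log(30\kappa^2\mu R^2/\varepsilon)\big\rceil.
$$

**Step 4: the number of queries.** Put $b=6(T+1)M$. If $W_l$ uses at most $b^l$ queries for each $l\le i$, then $V_i$ uses at most
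$$
2(T+1)\sum_{l=1}^iM^{i-l+1}b^l\le4(T+1)Mb^i.
$$
Hence $W_{i+1}$ uses at most $1+b^i+4(T+1)Mb^i\le b^{i+1}$ queries. We conclude that
$$
\log N(\varepsilon)\lesssim\sqrt\kappa\,\log(\kappa\mu R^2/\varepsilon)\,\log(T\kappa)\tag{14}
$$
whenever $\kappa\ge4$ and $\varepsilon\le\mu R^2$. This proves case (a).

**Step 5: the remaining classes.** In case (b), add $\frac\mu2\|u\|^2$ to the cost, with $\mu=\varepsilon/R^2$. The optimal value increases by at most $\varepsilon/2$, the new optimal policy has norm at most $R$, and $\kappa=1+K^2$. Apply (14) with accuracy $\varepsilon/2$.

In case (c), let $L=G^2/\varepsilon$ and consider the Moreau envelope
$$
f_L(u,\xi)=\min_v\Big\{f(v,\xi)+\frac L2\|u-v\|^2\Big\}.
$$
It is $L$-smooth, its gradient has norm at most $G\le LR$, and $f-\varepsilon/2\le f_L\le f$. Add $\frac\mu2\|u\|^2$ with $\mu=\varepsilon/(2R^2)$. The new optimal value is at most $F^*+\varepsilon/4$, so the new optimal policy has norm at most $\sqrt3R$. The condition number is $1+2K^2$.

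An $\varepsilon/4$-accurate controller for the modified cost is $\varepsilon$-accurate for $f$, and (14) applies. In both cases, a query to $f$ determines the modified cost at the same scenario. $\square$

## 7 Proof of Theorem 3

**Step 1: the system.** Take the instances (6) with $T=n$ and $j=\lfloor n/(8k)\rfloor$. Since $\gamma^{2i}\ge e^{-1}$ for $i\le n/8$, we have $R_0^2\ge n/(8e)$. By (11), a controller with fewer than $2^j$ queries has excess cost greater than $n/(160e^2)>6$ on some instance.

Let $u_t\in\mathbb R^{2n}$ and $w_t\in\mathbb R^k$. Let $A$ shift a register of $n+1$ cells, and let $B$ and $C$ write $(u_t,w_{t+1})$ into its first cell. The terminal state is then the list $(u,w)$ of all actions and noises. Its dimension is $(n+1)(2n+k)\le4n^2$. The signs of the coordinates of $w_1,\dots,w_n$ define a uniform scenario $\xi(w)$.

**Step 2: the terminal cost.** The cube $\mathcal B=[0,1]^{2n(n+1)}$ lies in the ball of radius $2n$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Choose $\tau=n^{-O(1)}$ so that $nk\tau|r|\le1$ on $\mathcal B$, and put
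$$
r_1(u,w)=r(u,\xi(w))\,\psi\Big(5-\frac{\|u\|}n\Big)\prod_{t=1}^n\prod_{i=1}^k\psi\Big(\frac{|w_t^i|}\tau\Big).
$$
This function is smooth, because it vanishes near every point where $\xi(w)$ changes. It is convex in $u$ for $\|u\|\le4n$ and vanishes for $\|u\|\ge5n$. Its gradient and Hessian are bounded in norm by some $D=n^{O(1)}$ with $D\ge1$. With $H=2D^2$, define
$$
g(u,w)=\tfrac12\|u\|^2+r_1(u,w)+H\Big(\operatorname{dist}^2(u,\mathcal B)+(\|u\|-2n)_+^2+\|w\|^2\Big).
$$
This function is $n^{O(1)}$-smooth, and it vanishes at the origin together with its gradient.

For $\|u\|\ge4n$, the Hessian of $(\|u\|-2n)_+^2$ is at least $I$. Hence $\nabla_{uu}^2g\succeq I$ almost everywhere. The full Hessian form in a direction $(a,b)$ is therefore at least
$$
\|a\|^2-2D\|a\|\|b\|+(2H-D)\|b\|^2\ge\tfrac12\big(\|a\|^2+\|b\|^2\big).
$$
This proves the first assertion.

**Step 3: the reduction.** Let $\bar u$ be obtained from $u$ by clipping each coordinate to $[0,1]$. Then
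$$
g(\bar u,w)-g(u,w)\le D\operatorname{dist}(u,\mathcal B)-H\operatorname{dist}^2(u,\mathcal B)\le1.
$$
The product of the cutoffs in $w$ differs from $1$ with probability at most $nk\tau$. Thus every policy with values in $\mathcal B$ satisfies
$$
\big|\mathbb Eg(u,w)-\mathbb Ef(u,\xi(w))-H(n+1)k\big|\le1.
$$

A controller for $g$ now gives a controller for $f$. On observing $\xi_t$, it draws the magnitudes of the coordinates of $w_t$, runs the given controller, and clips the action. Each evaluation of $g$ and $\nabla g$ takes at most one query. By the last two inequalities, its excess cost for $f$ is at most the excess cost for $g$ plus $3$. Step 1 completes the proof. $\square$

## 8 Proof of Theorem 4

We use the interactive proof for quantified Boolean formulas of Shamir (1992), in the form given by Shen (1992). Each test of the verifier involves only two consecutive messages. If there are polynomially many possible messages, the prover's behaviour along a scenario can be described by a flow of polynomial size.

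**Step 1: a protocol with few messages.** Start from a quantified formula in prenex conjunctive normal form. Deciding its truth is PSPACE-complete. Replace the occurrences of each variable $x$ by new variables $x^{(1)},\dots,x^{(r)}$, quantified existentially and innermost. Add the cycle of implications $x\to x^{(1)}\to\dots\to x^{(r)}\to x$. This gives an equivalent formula $\mathsf Q_1x_1\cdots\mathsf Q_sx_s\,\phi$ in which each variable occurs at most three times.

Represent a negated literal by $1-x$, and put
$$
\widetilde\phi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).
$$
This polynomial has degree at most three in each variable. Define operators on polynomials by
$$
\forall_x\Phi=\Phi|_{x=0}\,\Phi|_{x=1},\qquad\exists_x\Phi=1-(1-\Phi|_{x=0})(1-\Phi|_{x=1}),
$$
$$
\mathsf L_x\Phi=(1-x)\,\Phi|_{x=0}+x\,\Phi|_{x=1}.
$$
Let $O_1,\dots,O_T$ be the list of quantifiers, with $\mathsf L_{x_1},\dots,\mathsf L_{x_i}$ inserted after the $i$-th one. Put $\Phi_T=\widetilde\phi$ and $\Phi_{t-1}=O_t\Phi_t$. Every quantifier acts on a multilinear polynomial, so all $\Phi_t$ have individual degrees at most three. The constant $\Phi_0$ is the truth value of the formula.

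Work over a field $\mathbb F$ of characteristic two with $3T/\delta\le|\mathbb F|\le6T/\delta$. The initial claim is that $\Phi_0=1$. Round $t$ proceeds as follows.

1. The prover sends a univariate polynomial $m_t$ of degree at most three.
2. The verifier checks that $O_tm_t$ equals the claimed value. If $O_t$ is a linearization, $O_tm_t$ is evaluated at the current value of its variable.
3. The verifier assigns a public uniform $\xi_t\in\mathbb F$ to that variable. The new claim is that $\Phi_t$ equals $m_t(\xi_t)$ at the current assignment.

At the end, the verifier checks the last claim by evaluating $\widetilde\phi$.

If the formula is true, the prover always wins by sending the restrictions of the $\Phi_t$. A false claim forces a wrong polynomial, which agrees with the correct one at no more than three points. Hence, if the formula is false, every prover wins with probability at most $3T/|\mathbb F|\le\delta$.

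There are only $|\mathbb F|^4$ messages. Introduce dummy messages $m_0$ and $m_{T+1}$. The verifier accepts exactly when
$$
\chi_t(m_t,m_{t+1};\xi_{\le t})=1\qquad\text{for all }0\le t\le T,
$$
where the Boolean functions $\chi_t$ have circuits that can be constructed in polynomial time.

**Step 2: the linear program.** At stage $t$, include variables for the bits of $\xi_{\le t}$. Equate the old bits to their copies at stage $t-1$ and the new bits to $\xi_t$. Randomness enters only through the right-hand sides of these last constraints.

For every pair $(m,m')$, include a variable for each gate of a circuit computing $\chi_t(m,m';\xi_{\le t})$. Describe a negation by $z=1-x$, and a conjunction by $z\le x$, $z\le x'$, $z\ge x+x'-1$. Since the inputs are Boolean and $z\in[0,1]$, these constraints force the correct gate values.

Finally, include flow variables $\pi_t(m,m')$ subject to
$$
0\le\pi_t(m,m')\le\chi_t(m,m';\xi_{\le t}),\qquad\sum_{m'}\pi_t(m,m')\le\sum_{m''}\pi_{t-1}(m'',m).
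$$
At $t=0$, the last sum is replaced by $1$. The objective is $\mathbb E\sum_m\pi_T(m,m_{T+1})$. This program has the form (3) and polynomial size. Zero flow is always a feasible continuation.

**Step 3: the value.** A deterministic prover defines a policy that sends a unit flow along its messages until a test fails. The objective of this policy equals the acceptance probability.

Conversely, given a feasible policy, define a randomized prover as in the usual passage from occupation measures to strategies (Manne, 1960). After sending $m$ and observing $\xi_{\le t}$, it sends $m'$ with probability
$$
\pi_t(m,m')\Big/\sum_{m''}\pi_{t-1}(m'',m),
$$
and gives up with the remaining probability. Messages with zero inflow are never sent. By induction on $t$, conditionally on $\xi$, the probability that $(m_t,m_{t+1})=(m,m')$ is $\pi_t(m,m')$. Every pair with positive flow passes its test, so this prover's acceptance probability equals the objective.

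The value of the program is therefore the maximal acceptance probability. It is $1$ for a true formula and at most $\delta$ for a false one. $\square$

## References

- N. Agarwal, E. Hazan, and K. Singh. Logarithmic regret for online control. *NeurIPS*, 2019.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing with general correlations. Preprint, 2025.
- C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity*, 1989.
- A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.
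- P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. *Appl. Math. Optim.*, 1991.
- M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.*, 2006.
- W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.
- M. B. Giles, A. Jentzen, and T. Welti. Generalised multilevel Picard approximations. arXiv:1911.03188, 2019.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.
- G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Math. Program.*, 2016.
- M. Hutzenthaler and T. A. Nguyen. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton–Jacobi–Bellman equation of a stochastic control problem. arXiv:2506.23969, 2025.
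- H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.*, 2005.
- M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.
- F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
- G. Lan. Complexity of stochastic dual dynamic programming. *Math. Program.*, 2022.
- G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Math. Program.*, 2021.
- P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- A. S. Manne. Linear programming and sequential decisions. *Management Sci.*, 1960.
- E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.*, 2001.
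- E. Mossel and Y. Peres. Information flow on trees. *Ann. Appl. Probab.*, 2003.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Reaiche. A note on sample complexity of multistage stochastic programs. *Oper. Res. Lett.*, 2016.
- R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 1991.
- A. Shamir. IP = PSPACE. *J. ACM*, 1992.
- A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.
- A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 1992.
- C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.*, 2012.
- J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.
- S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.*, 2022.

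## Appendix A. Proof of Lemma 1

**Step 1: a path of length $k$ erases the label.** Let $v_0,\dots,v_k$ be a descending path. If $a(v_0)=0$, induction gives
$$
a(v_i)=\big(0,\dots,0,\beta(v_0),\dots,\beta(v_{i-1})\big),\qquad 0\le i\le k.
$$
Indeed, for $i<k$ the first coordinate is zero, so $q_h$ acts as a shift for every $h$. By linearity, in general,
$$
a(v_k)=\big(\beta(v_0),\dots,\beta(v_{k-1})\big)+J\,a(v_0),
$$
where the matrix $J$ depends only on the path. Hence $a(v_k)$ is uniform given $a(v_0)$.

**Step 2: induction over the tree.** Fix a set $S$ of leaves. For a node $v$, let $Y_v$ be the vector of messages at the leaves of $S$ in its subtree. It is a function of $a(v)$ and the bits in that subtree, including $\beta(v)$. Call $v$ *silent* if the conditional law of $Y_v$ given $a(v)=a$ does not depend on $a$.

We claim that a node at depth $T-ik$ is silent if its subtree contains fewer than $2^i$ elements of $S$. For $i=0$, the vector $Y_v$ is empty.

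For $i\ge1$, consider the descendants of $v$ at distance $k$. At most one of them has $2^{i-1}$ or more elements of $S$ in its subtree. Call it $w$, choosing $w$ arbitrarily if there is none. All the other descendants are silent by induction.

Given the labels of these descendants, their vectors $Y$ are independent of one another and of $a(v)$. Their joint conditional law therefore depends only on $a(w)$. By Step 1, $a(w)$ is uniform given $a(v)$, so $v$ is silent. This proves the claim.

If $|S|<2^j$, every node at depth $T-jk$ is silent. The labels of these nodes are $\mathcal H$-measurable, while the bits in their disjoint subtrees are mutually independent and independent of $\mathcal H$. Thus the conditional law of the messages on $S$ given $\mathcal H$ is a fixed product of the laws of the vectors $Y_v$. $\square$
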